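# Encoder-Decoder GAN Objectives Can Force Mode Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoder-decoder GANs such as BiGAN and ALI train an encoder along with the generator, in the hope of obtaining useful codes and avoiding mode collapse. Arora, Risteski and Zhang showed that on noised images the objective has *some* near-optimal solution with a collapsed generator and meaningless codes. This leaves room for training to find a better one.

We show that "some" can be improved to "every". For any image distribution we construct a noise model in which the objective against discriminators of capacity $p$ can be brought down to $\epsilon$, but only by collapsing. If a generator of any size achieves value $\delta$ with an encoder smaller than the discriminator, then all but about $\delta$ of its mass lies on a fixed list of $\tilde O(p/\epsilon^2)$ images, and small circuits can extract almost nothing about an image from its code. On the same data, the ordinary GAN objective accepts a generator that has learnt the distribution. Thus the encoder itself can cause mode collapse. The proof uses no cryptographic assumption.

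## 1 Introduction

A Generative Adversarial Network (Goodfellow et al., 2014) is judged by whether a discriminator can tell its samples from real ones. With a bounded discriminator this is a weak requirement. Arora et al. (2017) showed that $\tilde O(p/\epsilon^2)$ memorized images fool all discriminators with $p$ parameters up to error $\epsilon$, and Arora and Zhang (2017) found evidence of small support in trained GANs.

BiGAN (Donahue et al., 2017) and ALI (Dumoulin et al., 2017) add an encoder and let the discriminator inspect each image together with its code. Arora, Risteski and Zhang (2017), henceforth ARZ, proved that this does not rule out collapse. If a few pixels carry Gaussian noise, the encoder can output those pixels, and the generator can paste its seed into one of $\tilde O(p/\epsilon^2)$ memorized images. They left open whether training avoids such solutions.

Later work has gone in both directions. There are positive guarantees for invertible generators (Bai et al., 2019) and for bidirectional GANs with rich discriminator classes (Liu et al., 2021; Chakraborty and Bartlett, 2024). Under cryptographic assumptions, a small generator can be far from the target and still fool all polynomial-size discriminators (Chen et al., 2022), and a given generator may have no small encoder (Pareek and Risteski, 2021). To our knowledge, the known results on collapse under weak discriminators are all existence statements. They exhibit a bad near-optimal solution without excluding good ones, so a suitable architecture, regularizer or training algorithm might still steer away from collapse.

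This paper gives an example where that is impossible. Starting from an arbitrary image distribution, we add noise so that near-optimal solutions exist and all of them are collapsed, to essentially the support size found by ARZ. The generator is unrestricted. The encoder is subject only to ARZ's fairness requirement that the discriminator be able to run it. The noise is adversarial, and we explain below why independent noise cannot have this effect.

The noise contains a proof of an "either/or" statement that hides which alternative holds, an idea from Feige et al. (1999). The proof is a divisibility certificate as in Kate et al. (2010), checked at one random point as in Aaronson and Wigderson (2009). It is masked by pads too large for the discriminator to store, in the spirit of Maurer (1992). Related interactive protocols for storage-bounded parties appear in Sahraei et al. (2020) and Cormode et al. (2023). Our setting has no interaction, and the discriminator may depend arbitrarily on all the secrets, so we give a self-contained analysis.

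## 2 Preliminaries

We first work with bit strings; Theorem 2 treats real-valued pixels and Gaussian codes. Logarithms are to base 2.

Clean images $\tilde x\in\{0,1\}^d$ follow a distribution $\tilde\mu$. A *noised version* of $\tilde\mu$ is a distribution $\mu$ on pairs $x=(\tilde x,w)$, with $w\in\{0,1\}^\ell$, whose first marginal is $\tilde\mu$. The code distribution $\nu$ is uniform on $\{0,1\}^k$. A generator $G$ maps codes to noised images, and an encoder $E$ maps noised images to codes. We write $\tilde G(z)$ for the clean part of $G(z)$. As in ARZ's construction, both maps are deterministic, and collapse refers to the number of clean images produced.

We absorb the measuring function into the discriminator and normalize its values to $[0,1]$. For a class $\mathcal D$ of discriminators, the objective is

$$\mathrm{Obj}(G,E)=\sup_{D\in\mathcal D}\Big|\mathop{\mathbb E}_{x\sim\mu}D(x,E(x))-\mathop{\mathbb E}_{z\sim\nu}D(G(z),z)\Big|.$$

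We say that $\mathcal D$ has *capacity* $p$ if it contains all Boolean circuits with $p$ gates of fan-in two, and $|\mathcal D|\le 2^B$ for $B=\Theta(p\log p)$. ReLU networks with $O(p)$ nonzero weights of $O(\log p)$ bits form such a class.

An encoder is *fair* if $(x,z)\mapsto J(x,z,E(x))$ belongs to $\mathcal D$ for every circuit $J$ with $p/2$ gates. In particular, every encoder with $p/2$ gates is fair.

There is an apparent obstacle to forcing collapse onto a small set $T$. The discriminator must penalize generated images outside $T$, although almost all real images lie outside $T$. It must also be unable to recognize $T$, or it would catch the collapsed generator. We get around this by counting. Images outside $T$ will admit too few acceptable noise patterns to represent all the codes.

## 3 Forced collapse in Encoder-Decoder GAN architectures

Below, $C$ is a sufficiently large constant, $p\ge 2$ and $0<\epsilon<1$.

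**Theorem 1 (Main).** *Let $p\ge C\epsilon^{-2}(d+\log p)^2\log^{11}p$. There are lengths $k\le\ell=O(\epsilon^{-2}(d+\log p)^2\log^8p)$ and a number $m=\Theta(p\log^5p/\epsilon^2)$ with the following property. For every $\tilde\mu$ and every class of capacity $p$, there are a noised version $\mu$ and a set $T$ of at most $m$ clean images such that:*

*(a) The objective can be made small: $\mathrm{Obj}(G^*,E^*)\le\epsilon$ for some $G^*$ and an encoder $E^*$ that copies $k$ noise bits.*

*(b) Collapse is forced: for every $G$ and every fair $E$,*
$$\Pr_{z\sim\nu}[\tilde G(z)\notin T]\le \mathrm{Obj}(G,E)+1/m.$$

*(c) Nearly meaningless codes are forced. Let $R(\tilde x,z)$ be any circuit with $p/4$ gates that accepts an independent pair from $\tilde\mu\times\nu$ with probability at most $2^{-C\log^5p}$. For every $G$ and every fair $E$,*
$$\Pr_{x\sim\mu}[R(\tilde x,E(x))=1]\le \mathrm{Obj}(G,E)+4/m.$$

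*(d) Without the encoder there is no obstruction: some generator $G_0$ satisfies $\|G_0(\nu)-\mu\|_{TV}\le1/m$.*

For a diverse image distribution, $\tilde\mu(T)$ is negligible. The generator $G_0$ has learnt the distribution and fools every ordinary GAN discriminator. Yet by (b), its encoder-decoder objective is at least $1-\tilde\mu(T)-2/m$ with every fair encoder, which is almost the worst possible value. Any training method that reaches a small objective with a fair encoder must therefore collapse.

To illustrate (c), suppose Hamming balls of radius $d/10$ have $\tilde\mu$-mass at most $2^{-C\log^5p}$. Then no decoder with $p/5$ gates recovers 90% of the bits of an image from its code, except with probability $\mathrm{Obj}(G,E)+4/m$.

The size of $T$ cannot be reduced by more than logarithmic factors. A distribution of support $m$ is distinguished with advantage $\epsilon$ from one of min-entropy $\log m+1$ using $O(m\epsilon^2)$ table entries and 4-wise independent hashing (De et al., 2010; Pietrzak and Skorski, 2017).

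Collapse can also be forced with ARZ's Gaussian codes and linear encoder. Here networks are acyclic, consist of ReLU and linear units, and have weights of $O(\log p)$ bits.

**Theorem 2 (Gaussian codes).** *Let $\nu=N(0,I_{\tilde d})$, and let the discriminators be the networks with at most $p$ nonzero weights, clipped to $[0,1]$. Let $\Lambda\ge1$ and $p\ge C(d\tilde d\log(2\Lambda)/\epsilon)^5$. For every $\tilde\mu$ one can append $\tilde d+1$ real-valued noise pixels, and choose a set $T$ of at most $m=\Theta(p\log^5p/\epsilon^2)$ images, so that:*

*(a) The encoder that copies $\tilde d$ noise pixels achieves objective at most $\epsilon$ with some generator.*

*(b) For every $G$, and every network $E$ with at most $p/2$ weights that is $\Lambda$-Lipschitz in the sup norm,*
$$\Pr_z[\mathrm{dist}_\infty(\tilde G(z),T)>1/m]\le\mathrm{Obj}(G,E)+1/m.$$

*Why the noise model must change.* Suppose some encoder has $\|E(\mu)-\nu\|_{TV}\le\delta$. Choose each value $G(z)$ independently from $\mu$ conditioned on $E(x)=z$, or arbitrarily if that event is null. On average over these choices, the two joint distributions are $\delta$-close. Put $\beta=\sqrt{B2^{-k}}$. For any given $T$, Hoeffding's inequality yields a choice with $\mathrm{Obj}(G,E)\le\delta+\beta$ and $\Pr[\tilde G(z)\in T]\le\tilde\mu(T)+\delta+\beta$.

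So collapse cannot be forced when the image contains a truly random code, as it does in ARZ's model. By the leftover hash lemma, it also cannot be forced when $\log m\ll k\ll H_\infty(\mu)$. The noise has to look more random than it is.

*The precise noise model.* Let $\mathbb F$ be the field with $2^b$ elements, where $b$ is slightly larger than $d$. Let $P_n$ be the space of polynomials over $\mathbb F$ in a variable $y$ of degree less than $n$. We use powers of two $q\le m$, the number $n=m/q+1$, and a degree bound $r$. Their values are fixed in the appendix.

Draw *templates* $\tilde x_1^*,\dots,\tilde x_m^*$ independently from $\tilde\mu$, and let $T$ be the set of them. A *label* is a pair $u=(\tilde x,j)$ with $j\in[m]$, padded with zeros to an element of $\mathbb F$. Put $u_j^*=(\tilde x_j^*,j)$, and write

$$h(X)=\prod_{j=1}^m(X-u_j^*)=\sum_{i=0}^{q-1}X^ic_i(X^q),\qquad c_i\in P_n.$$

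For a label $u$, set $\tau=u^q$ and $H_u(y)=\sum_{i<q}u^ic_i(y)$. Then $H_u(\tau)=h(u)$.

Let $\mathbb K$ be the extension of $\mathbb F$ of degree $12n$, written in a polynomial basis, and let $\pi:\mathbb K\to\mathbb F$ return the constant coefficient. For $f\in\mathbb K[X]$ and $\rho=(\rho_1,\rho_2)\in\mathbb K^2$, define

$$\langle f,\rho\rangle=\pi(\rho_2f(\rho_1)).$$

This is the small-bias construction of Alon et al. (1992), and it is $\mathbb F$-linear in $f$. Draw $4n$ independent uniform *keys* $f_i\in\mathbb K[X]$ of degree less than $r$. The values $\langle f_i,\rho\rangle$ are the coefficients of three *pads*, $M_\rho,Q_\rho\in P_n$ and $Z_\rho\in P_{2n}$.

A noised image is a tuple $x=(\tilde x,j,\rho,s,W)$ with $s\in\mathbb F$ and $W\in P_{2n}$. Call it *valid* if, as polynomials in $y$,

$$(y-\tau)\big(W-Z_\rho-M_\rho\cdot(Q_\rho-s)\big)=H_u\cdot(Q_\rho-s).\tag{1}$$

Substituting $y=\tau$ shows that validity implies

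$$h(u)=0\quad\text{or}\quad s=Q_\rho(\tau).\tag{2}$$

Conversely, if (2) holds, the right side of (1) is divisible by $y-\tau$, so exactly one $W$ makes the tuple valid.

To sample from $\mu$, draw $\tilde x\sim\tilde\mu$ and uniform $j,\rho$, set $s=Q_\rho(\tau)$, and append this $W$.

### 3.1 Proof Sketch, Theorem 1

Codes are triples $z=(j,\rho,s)$. The near-optimal pair follows ARZ's design, with one template for each of $m$ equal blocks of codes.

- *Encoder $E^*$:* output the entries $(j,\rho,s)$ of the image.
- *Generator $G^*$:* output $(\tilde x_j^*,j,\rho,s,W)$ with the unique valid $W$. It exists for every $s$ because $h(u_j^*)=0$.

A discriminator cannot store $h$ or all the keys. It can, however, store enough to check (1) at one point $y=\alpha$, and a random $\alpha$ catches invalid tuples. It can also check that $E(x)=z$. A successful generator must therefore send almost all codes to *distinct valid* tuples. By (2), valid tuples with $\tilde x\notin T$ have no freedom in $s$, so they can account for only a $2^{d-b}$ fraction of the codes. This gives (b).

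The main work is (a). The noise depends on the entire list $T$, so ARZ's concentration argument does not apply directly. We first show that each discriminator can predict only polylogarithmically many linear functionals of the pads. Its view of $W$ then reduces to a few bilinear forms. Forms of high rank reveal essentially nothing. Forms of low rank reveal $\tilde O(p)$ bits about $h$, and they reveal which alternative of (2) holds for only a few labels. A union bound over those $\tilde O(p)$ bits restores concentration. The details are in the appendix.

## 4 Conclusions

The failures that ARZ showed to be possible can be unavoidable. On our data distributions, the encoder-decoder objective accepts a memorizing generator and rejects every generator that has learnt the images. An explanation of the practical success of these models must therefore use some property of the data, or drop the fair deterministic encoder. Properties of the training algorithm alone cannot suffice.

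We do not claim that natural noise behaves like ours, or that gradient descent reaches a small objective on these examples. Our noise has more bits than the clean image, and in Theorem 2 these are stored in the low-order digits of two pixels. It would be interesting to reduce its length from $\tilde O(d^2/\epsilon^2)$ to $\tilde O(d)$.

## A Technical proofs

We first record that the result survives replacing $\mu$ by a training set.

**Corollary A.1 (Finite sample version).** *Replace $\mu$ in the objective by the empirical distribution of $N\ge1$ independent samples. Part (b) of Theorem 1 holds for every such sample. If $N\ge2B/\epsilon^2$, part (a) holds with $2\epsilon$ in place of $\epsilon$, with probability at least $1-2^{-B}$.*

*Proof.* The tests used for (b) accept every real pair (Lemma A.1). For (a), Hoeffding's inequality and a union bound give failure probability at most $2^{B+1}e^{-2N\epsilon^2}\le2^{-B}$. ∎

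We now fix the parameters, allowing any $B\ge p$. Put

$$\kappa=\lfloor p/\log^3p\rfloor,\qquad t=\lceil4B/\kappa\rceil,\qquad\sigma=3t(t+1),$$

and let $m$ be the least power of two with $m\ge8\kappa\sigma/\epsilon^2$. Let $b$ be any integer satisfying

$$b\ge d+2\log m,\qquad 2000\,\sigma b^2/\epsilon^2\le\kappa.\tag{3}$$

Let $q$ be the power of two in $(\kappa/2b,\kappa/b]$. Set $n=m/q+1$ and $r=\lfloor\kappa/(12nb)\rfloor$. Then $t\ge4$, and

$$\sigma<n\le33\sigma b/\epsilon^2,\qquad 52nb\le\kappa.$$

The code length is $k=\log m+(24n+1)b$, and the noise length is $\ell=k+2nb$.

**Theorem 3 (Main, more detailed).** *Let $p$ be sufficiently large and assume (3). Suppose $\mathcal D$ contains all circuits with $p$ gates and $|\mathcal D|\le2^B$. With probability at least $1-3\cdot2^{-B}$ over the templates and keys, parts (a)–(d) of Theorem 1 hold, with threshold $m^{-2t}$ in (c). Part (a) requires only $|\mathcal D|\le2^B$.*

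For $B=\Theta(p\log p)$ we have $t=\Theta(\log^4p)$ and $m=\Theta(p\log^5p/\epsilon^2)$. Taking $b=d+2\log m$ gives Theorem 1.

### A.1 Proof of the main claim

**Lemma A.1 (Cheap tests).** *Let $E$ be fair and $\alpha\in\mathbb F$. Let $D_\alpha(x,z)$ be the indicator that $E(x)=z$ and that (1) holds at $y=\alpha$. Then $D_\alpha$ is computable from $(x,z,E(x))$ with $o(p)$ gates, and it accepts every real pair. For every $G$ and uniform $\alpha$,*

$$\Pr_{\alpha,z}\big[D_\alpha(G(z),z)=1\text{ and }\tilde G(z)\notin T\big]\le1/m.$$

*Proof.* Polynomials of degree less than $e$ can be multiplied with $O(e\log e\log\log e)$ ring operations (Cantor and Kaltofen, 1991). Reducing the product modulo a fixed monic polynomial of degree $e$ costs the same order (von zur Gathen and Gerhard, 2013, Chapter 9). Applying this twice, multiplication in $\mathbb F$ or $\mathbb K$ costs $o(\log^3p)$ gates per input bit.

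By linearity, each of $M_\rho(\alpha),Q_\rho(\alpha),Z_\rho(\alpha)$ equals $\langle f,\rho\rangle$ for a single fixed combination $f$ of the keys. Horner's rule evaluates it with $O(r)$ operations in $\mathbb K$. The values $H_u(\alpha)=\sum_iu^ic_i(\alpha)$, $\tau$ and $W(\alpha)$ take $O(q+n)$ operations in $\mathbb F$. Since $12nbr$, $qb$, $nb$ and $k$ are all at most $\kappa$, the total is $o(p)$ gates.

Real images are valid, so real pairs are accepted. An invalid tuple satisfies (1) at no more than $2n$ points. By (2), there are at most $2^{d+k-b}$ valid tuples with $\tilde x\notin T$, and $E$ maps them to at most that many codes. The probability in question is therefore at most $2n2^{-b}+2^{d-b}\le(2n+1)/m^2\le1/m$. ∎

We turn to part (a). Let $V=P_n\times P_n\times P_{2n}\cong\mathbb F^{4n}$ and $v_\rho=(M_\rho,Q_\rho,Z_\rho)$. Fix a nontrivial additive character $\chi:\mathbb F\to\{\pm1\}$.

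Take a discriminator $D$, a label $u=(\tilde x,j)$ with $\tau=u^q$, and an *arbitrary* $H\in P_n$. For $v=(M,Q,Z)\in V$ and $s$ with $H(\tau)(Q(\tau)-s)=0$, put

$$W=Z+M\cdot(Q-s)+\frac{H\cdot(Q-s)}{y-\tau},\qquad x=(\tilde x,j,\rho,s,W).\tag{4}$$

Define two functions of $(\rho,v)$:

- $F^0_{u,H}(\rho,v)$ is $D(x,E^*(x))$ with $s=Q(\tau)$.
- $F^1_{u,H}(\rho,v)$, defined when $H(\tau)=0$, is the average of $D(x,E^*(x))$ over uniform $s$.

Let $\mathcal F_D$ be the family of all these functions. It has at most $2|\mathbb F|^{n+1}$ members, and it depends on neither the keys nor the templates. Write $\Psi_D^i(u,H)=\mathbb E_\rho F^i_{u,H}(\rho,v_\rho)$. Then

$$\mathop{\mathbb E}_{x\sim\mu}D(x,E^*(x))=\mathop{\mathbb E}_{\tilde x,j}\Psi_D^0(u,H_u),\qquad
\mathop{\mathbb E}_{z\sim\nu}D(G^*(z),z)=\frac1m\sum_j\Psi_D^1(u_j^*,H_{u_j^*}).\tag{5}$$

**Lemma A.2 (Few directions of the pads are predictable).** *With probability at least $1-2^{-B}$ over the keys, the following holds. For every $D\in\mathcal D$ there are subspaces $S_M,S_Q\subseteq P_n$ and $S_Z\subseteq P_{2n}$, each of codimension at most $t$, such that for $U$ uniform in $S=S_M\times S_Q\times S_Z$ and all $F\in\mathcal F_D$,*

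$$\big|\mathbb E_\rho F(\rho,v_\rho)-\mathbb E_{\rho,U}F(\rho,v_\rho+U)\big|\le1/|\mathbb F|.$$

*Proof.* Put $\gamma=|\mathbb F|^{-4n-1}$ and $\chi_f(\rho)=\chi(\langle f,\rho\rangle)$. For distinct $f,f'$ of degree less than $r$,

$$\mathbb E_\rho\,\chi_f\chi_{f'}=\Pr[f(\rho_1)=f'(\rho_1)]\le r/|\mathbb K|\le\gamma^2/2.$$

Suppose a function $a(\rho)\in[-1,1]$ has $|\mathbb E\,a\chi_f|>\gamma$ for $L$ different $f$. Averaging these characters with suitable signs and applying Cauchy–Schwarz gives $\gamma^2<1/L+\gamma^2/2$. Hence $L<2/\gamma^2$. This is the Johnson bound.

Expand $F(\rho,v)=\sum_{\lambda\in V^*}\hat F_\lambda(\rho)\chi(\lambda(v))$, where $|\hat F_\lambda|\le1$. Call $\lambda$ *heavy* for $D$ if some $F\in\mathcal F_D$ satisfies

$$\big|\mathbb E_\rho\hat F_\lambda(\rho)\chi(\lambda(v_\rho))\big|>\gamma.$$

We have $\lambda(v_\rho)=\langle f_\lambda,\rho\rangle$ with $f_\lambda=\sum_i\lambda_if_i$. So $\lambda$ is heavy only if $f_\lambda$ lies in a set that does not depend on the keys and has size at most $2|\mathcal F_D|/\gamma^2\le|\mathbb F|^{10n}$.

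For $t$ linearly independent functionals $\lambda$, the polynomials $f_\lambda$ are independent and uniform on a set of size $2^{12nbr}\ge2^{\kappa-12nb}$. There are at most $|\mathbb F|^{4nt}$ such tuples of functionals. The probability that some $D$ has $t$ independent heavy functionals is thus at most

$$2^B\big(2^{26nb-\kappa}\big)^t\le2^{B-t\kappa/2}\le2^{-B}.$$

Otherwise, the heavy functionals of each $D$ span a space of dimension less than $t$. Restrict them to the three factors of $V$, and let $S_M,S_Q,S_Z$ be the respective common kernels. Averaging over $U$ deletes exactly the Fourier terms whose functional does not vanish on $S$. None of those is heavy, so the change is at most $|\mathbb F|^{4n}\gamma=1/|\mathbb F|$. ∎

Fix keys for which Lemma A.2 holds.

**Lemma A.3 (What the noise reveals).** *For every $D$ there are a subspace $A_D\subseteq P_n$ of codimension at most $\sigma$ and a set $X_D$ of at most $\sigma$ labels, both independent of the templates, such that:*

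1. *If $H-H'\in A_D$, then $|\Psi_D^0(u,H)-\Psi_D^0(u,H')|\le4/|\mathbb F|$ for every $u$.*
2. *If $u\notin X_D$ and $H(\tau)=0$, then $|\Psi_D^0(u,H)-\Psi_D^1(u,H)|\le4/|\mathbb F|$.*

*Proof.* Write $S_Z^\perp$ and $S_Q^\perp$ for the spaces of functionals vanishing on $S_Z$ and $S_Q$. Each has dimension at most $t$. Every $\lambda\in S_Z^\perp$ defines a bilinear form $(a,a')\mapsto\lambda(aa')$ on $P_n\times P_n$. Call $\lambda$ *low* if this form has rank at most $3t+2$, and *high* otherwise. Choose at most $t$ low functionals $\lambda_i$ whose span contains all the low ones. Define

$$A_D=\{a\in P_n:\lambda_i(aa')=0\text{ for all }i\text{ and all }a'\in P_n\}.$$

Let $K_D\subseteq P_n^*$ be spanned by $S_Q^\perp$ and all functionals $a'\mapsto\lambda_i(aa')$ with $a\in P_n$. Both the codimension of $A_D$ and the dimension of $K_D$ are at most $t+t(3t+2)=\sigma$.

Let $X_D$ consist of the labels $u$ for which evaluation at $u^q$ belongs to $K_D$. The map $u\mapsto u^q$ is injective because $q$ is a power of two. Evaluations at up to $n$ distinct points are linearly independent on $P_n$, and $n>\sigma$. Hence $|X_D|\le\sigma$.

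In either comparison, replace $v_\rho$ by $v_\rho+U$ on both sides. By Lemma A.2 this costs at most $2/|\mathbb F|$. Now fix $\rho$. The pads $M,Q,Z$ are independent and uniform on cosets of $S_M,S_Q,S_Z$. On both sides, $D$ is the same $[0,1]$-valued function of $(s,W)$. It therefore suffices to show that the Fourier coefficients

$$\mathbb E\,\chi(cs+\lambda(W)),\qquad c\in\mathbb F,\ \lambda\in P_{2n}^*,$$

of the two distributions have absolute differences summing to at most $2/|\mathbb F|$. Averaging over $Z$ shows that they vanish unless $\lambda\in S_Z^\perp$. This leaves at most $|\mathbb F|^{t+1}$ pairs $(c,\lambda)$.

*High functionals.* In (4), $M$ occurs only in the term $M\cdot(Q-s)$, and it is independent of $(Q,s,Z)$. Averaging over $M$ gives zero unless

$$\lambda(a\cdot(Q-s))=0\quad\text{for all }a\in S_M.$$

The form restricted to $S_M\times P_n$ has rank at least $2t+3$. So this condition confines $Q-s$ to a subspace of codimension at least $2t+3$. Since $s$ is a constant polynomial, it confines $Q$ to a subspace of codimension at least $2t+2$. As $Q$ is uniform on a coset of codimension at most $t$, this has probability at most $|\mathbb F|^{-t-2}$. The bound holds for either choice of $s$ and any $H$. Thus the high functionals contribute at most $2/|\mathbb F|$ in total.

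*Low functionals, comparison 1.* Replacing $H$ by $H'$ changes $W$ by $(H'-H)\cdot a'$, where $a'=(Q-Q(\tau))/(y-\tau)\in P_n$. Every low $\lambda$ vanishes on this product, so the coefficients agree.

*Low functionals, comparison 2.* Put $a=M+H/(y-\tau)\in P_n$. On both sides,

$$cs+\lambda(W)=cs+\lambda(Z)+\lambda(aQ)-s\lambda(a).$$

Condition on $M$, $Z$ and the values at $Q$ of all functionals in $K_D$. The expression then depends only on $s$. Since $K_D\supseteq S_Q^\perp$, the pad $Q$ is now uniform on a coset of the common kernel of $K_D$. Evaluation at $\tau$ is not in $K_D$, so $Q(\tau)$ is uniform. The choice $s=Q(\tau)$ therefore gives the same coefficient as an independent uniform $s$. ∎

**Lemma A.4 (Concentration).** *With probability at least $1-2^{-B}$ over the templates, every $D\in\mathcal D$ satisfies*

$$\Big|\mathop{\mathbb E}_{\tilde x,j}\Psi_D^0(u,H_u)-\frac1m\sum_j\Psi_D^0(u_j^*,H_{u_j^*})\Big|\le\frac\epsilon2+\frac8{|\mathbb F|}.$$

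*Proof.* Before drawing the templates, fix a representative of each coset of each $A_D$. For every $D$ and every tuple $c'=(c'_0,\dots,c'_{q-1})$ of its representatives, consider the function

$$\psi_{D,c'}(u)=\Psi_D^0\Big(u,\sum_iu^ic'_i\Big)\in[0,1].$$

There are at most $2^B|\mathbb F|^{q\sigma}\le2^{B+\kappa\sigma}$ such functions. For each, the sum $\frac1m\sum_j\psi_{D,c'}(u_j^*)$ has independent terms and mean $\mathbb E_{\tilde x,j}\psi_{D,c'}(u)$. By Hoeffding's inequality, all these sums are within $\epsilon/2$ of their means, except with probability

$$2^{1+B+\kappa\sigma}e^{-m\epsilon^2/2}\le2^{1+B-3\kappa\sigma}\le2^{-B}.$$

Now take $c'_i$ to represent the actual polynomial $c_i$. Then $H_u-\sum_iu^ic'_i\in A_D$ for every $u$. Apply Lemma A.3(1) to both the expectation and the sum. ∎

*Proof of Theorem 3.*

(a) The labels $u_j^*$ are distinct, so at most $\sigma$ of them lie in $X_D$. Combining (5), Lemma A.4 and Lemma A.3(2),

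$$\mathrm{Obj}(G^*,E^*)\le\epsilon/2+12/|\mathbb F|+\sigma/m\le\epsilon.$$

(b) By Lemma A.1, each $D_\alpha$ belongs to $\mathcal D$ and has real expectation 1. Averaging over $\alpha$ gives

$$1-\mathrm{Obj}(G,E)\le\Pr_{\alpha,z}[D_\alpha(G(z),z)=1]\le\Pr_z[\tilde G(z)\in T]+1/m.$$

(c) Let $R$ accept an independent pair with probability at most $m^{-2t}$. Call $\tilde x$ *popular* if $\Pr_z[R(\tilde x,z)=1]>m^{-2}$. By Markov's inequality, popular images have mass at most $m^{2-2t}\le1/m$.

Put $L=\lceil\kappa/\log m\rceil$. At least $L$ templates are popular with probability at most $(m^{3-2t})^L\le2^{-t\kappa}\le2^{-4B}$. There are at most $2^B$ functions $R$. So with probability at least $1-2^{-B}$, each has fewer than $L$ popular templates.

Choose a linear hash $\{0,1\}^d\to\{0,1\}^{2\log m}$, and let $Y$ be the set of images sharing a hash value with a popular template. Under a random hash, an unpopular image lies in $Y$ with probability at most $1/m$. Hence some hash has $\tilde\mu(Y)\le2/m$. Membership in $Y$ takes $O((d+L)\log m)=O(\kappa)$ gates.

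Consider the test that accepts when $D_\alpha(x,z)=1$, $R(\tilde x,z)=1$ and $\tilde x\notin Y$. It belongs to $\mathcal D$ by fairness. Its real acceptance probability is at least $\Pr_\mu[R(\tilde x,E(x))=1]-2/m$. On generated pairs, averaged over $\alpha$, images outside $T$ contribute at most $1/m$ by Lemma A.1. Popular templates are rejected, and unpopular templates contribute at most $m\cdot m^{-2}$. Subtracting proves (c).

(d) Use the $b$ bits of $s$ to sample $\tilde x$ by inverting the distribution function of $\tilde\mu$. The error in total variation is at most $2^{d-b}\le1/m$. Then use $j$ and $\rho$ to add noise exactly as in $\mu$. ∎

### A.2 Representability results

The generator $G^*$ has the same size as ARZ's, up to logarithmic factors.

**Theorem 4.** *The generator $G^*$ is computed by a circuit, and hence a ReLU network, of size $O(mb\log^3p)$. If a circuit of size $s_0$ samples $\tilde\mu$ from at most $b$ random bits, then $\mu$ has an exact generator of size $s_0+O(mb\log^3p)$.*

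*Proof.* Looking up $\tilde x_j^*$ takes $O(md)$ gates. Computing $H_u$ takes $O(nq)=O(m)$ operations in $\mathbb F$. Each of the $4n$ pad coefficients costs $O(\kappa\log^3p)$ gates. Solving (1) for $W$ takes $O(n^2)$ operations in $\mathbb F$. Since $n^2b\le n\kappa=O(mb)$, the first claim follows. For the second, replace the lookup by the sampler, run on the bits of $s$, and add noise as in $\mu$. ∎

It remains to represent the construction with real-valued pixels.

*Proof of Theorem 2.* There are $2^{O(p\log p)}$ discriminators. Use the construction above with accuracy $\epsilon/2$ and

$$g=\lceil\log(\tilde dm)\rceil,\qquad b=d+2\log m+\tilde d\,\lceil g+2+\log(\Lambda+1)\rceil.$$

The hypothesis on $p$ implies (3) and $(d+g+k)^2=o(p)$.

*The noise.* Put $\eta=2^{-g-k}$. For $\zeta\in\mathbb R^{\tilde d}$, let $\mathrm{dig}(\zeta)=\lfloor\zeta_1/\eta\rfloor\bmod2^k$, read as a $k$-bit string. Let

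$$\mathcal Z=\{\zeta:\|\zeta\|_\infty\le2^g-1,\ \mathrm{dist}(\zeta_1,\eta\mathbb Z)\ge2^{-g}\eta\}.$$

Let $\nu_c$ be $\nu$ conditioned on $\zeta\in\mathcal Z$ and $\mathrm{dig}(\zeta)=c$. Given a digital sample $(\tilde x,c,W)$ with $c=(j,\rho,s)$, output $(\tilde x,\zeta,\omega(W))$. Here $\zeta\sim\nu_c$, and $\omega(W)=(W+\frac12)2^{-2nb}$ with $W$ read as an integer.

The standard normal density has total variation less than 1. So for $a\ge1$, the fractional part of $a\zeta_1$ under $\nu$ has density within $1/a$ of 1. It follows that $\nu(\mathcal Z)\ge1-O(1/m)$ and that $\mathrm{dig}(\zeta)$ is $O(1/m)$-close to uniform. Consequently the uniform mixture of the $\nu_c$ is $O(1/m)$-close to $\nu$.

*Part (a).* The encoder outputs $\zeta$. On input $z$, the generator computes $(\tilde x,c,W)=G^*(\mathrm{dig}(z))$ and outputs $(\tilde x,z,\omega(W))$. Each discriminator induces a digital one,

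$$D'(\tilde x,c,W)=\mathop{\mathbb E}_{\zeta\sim\nu_c}D\big((\tilde x,\zeta,\omega(W)),\zeta\big).$$

This family does not depend on the keys or templates. Applying Theorem 3(a) to it bounds the objective by $\epsilon/2+O(1/m)\le\epsilon$.

*Part (b).* We use standard bit extraction, with guards that force rejection when the extraction is unreliable. Let $\mathrm{clip}$ denote truncation to $[0,1]$, and put $K=2^{3g+k+2}$. Starting from $v_0$, compute

$$\beta_i=\mathrm{clip}\big(\tfrac12+K(v_{i-1}-\tfrac12)\big),\qquad v_i=2v_{i-1}-\beta_i,$$

together with the guard $\mathrm{clip}(K|v_{i-1}-\frac12|-1)$. If the guard is positive, $\beta_i$ is exactly the indicator of $v_{i-1}>\frac12$.

Run this for $2g+k+1$ steps on $(\zeta_1+2^g)/2^{g+1}$, and call the last $k$ bits $c$. Run it for $2nb$ steps on the last pixel $\omega$ to get $W$, and for one step on each clean pixel to get $\bar x$. Add two more guards,

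$$\mathrm{clip}(2^g-\|\zeta\|_\infty),\qquad
\mathrm{clip}\big(1-\eta^{-1}\|(\tilde x,\omega,z)-(\bar x,\omega(W),E(x))\|_\infty\big).$$

The discriminator outputs the minimum of all guards and the circuit that checks (1) at $\alpha$ for $(\bar x,c,W)$, clipped to $[0,1]$. Large and small powers of two are implemented by repeated doubling and halving, so this takes $o(p)$ weights besides those of $E$.

On real pairs we always have $|v_{i-1}-\frac12|\ge2/K$, the extracted bits are correct, and the output is 1.

On a generated pair, a positive output requires all guards to be positive. In that case the bits are exact and $c=\mathrm{dig}(\zeta)$. Averaged over $\alpha$, invalid tuples $(\bar x,c,W)$ contribute at most $2n2^{-b}$.

There are at most $2^{d+k-b}$ valid tuples with $\bar x\notin T$. For each, the images with positive guards are covered by $2^{-k}(2^{g+1}/\eta)^{\tilde d}$ sup-norm balls of radius $\eta$. Acceptance forces $z$ to lie within $(\Lambda+1)\eta$ of the code of one of their centers. The Gaussian density is at most 1, so these tuples contribute at most

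$$2^{d-b}(2^{g+1}/\eta)^{\tilde d}\big(2(\Lambda+1)\eta\big)^{\tilde d}\le m^{-2}.$$

In every remaining accepted pair, the clean image is within $\eta\le1/m$ of $T$. Therefore

$$1-\mathrm{Obj}(G,E)\le\Pr_z[\mathrm{dist}_\infty(\tilde G(z),T)\le1/m]+1/m,$$

which is (b). ∎
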